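# Lower Bounds for the Choice of Columns in the Dennis–Li Hybrid Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid algorithm of Dennis and Li saves function evaluations by applying Schubert's update to some columns of a sparse Jacobian and finite differences to the others. We study the full-step algorithm with a fixed split of the columns, for systems with a Lipschitz Jacobian that is nonsingular at the root, and give a polynomial-time test on the split. If the split passes, every well-defined run on a linear system terminates. If the sparsity pattern is also 2-connected, convergence is locally multistep quadratic. If the split fails, every system whose Jacobian at the root is generic has runs of R-order one that start arbitrarily close to the solution. Deciding whether some split with $p$ evaluations per iteration passes is NP-complete for each $p\ge2$. For $n$ equations, the least such $p$ can be approximated within a factor $4\sqrt n$, but not within $n^{1/2-\epsilon}$ unless P = NP. The rule of keeping the largest groups of an optimal column partition can require $(n+1)/2$ evaluations where two suffice.

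## 1. Introduction

We are concerned with a system of $n$ equations in $n$ unknowns,

$$F(x)=0,\tag{1.1}$$

whose Jacobian is sparse, and with iterations

$$x^{k+1}=x^k+s^k,\qquad B_ks^k=-F(x^k),\tag{1.2}$$

in which $B_k$ inherits that sparsity. We ask how few evaluations of $F$ per iteration the hybrid algorithm of Dennis and Li [6] can use before its order of convergence falls to one.

*Definition 1.1.* A *pattern* is a family of sets $R_1,\dots,R_n\subset\{1,\dots,n\}$ with $i\in R_i$. The space $Z$ consists of the real matrices whose $i$th row is supported in $R_i$ for every $i$. The graph of the pattern has an arc from $i$ to $j$ when $j\in R_i$. Its strongly connected components are the *blocks*. The pattern is *2-connected* if $n\ge3$ and the graph is strongly connected after the deletion of any one vertex.

The condition $i\in R_i$ can be met by reordering the equations whenever $Z$ contains a nonsingular matrix. We always make the following assumption:

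$$\begin{gathered}F(x^*)=0,\quad A=F'(x^*)\text{ is nonsingular, and near }x^*\\ F'\text{ takes values in }Z\text{ and has Lipschitz constant }L.\end{gathered}\tag{1.3}$$

The sparse secant update of Schubert [17] and Broyden [2] costs one evaluation per iteration, and Marwil [14] proved its local q-superlinear convergence. Curtis, Powell and Reid [4] instead estimate a whole group of columns from one difference. The group must be *consistent*, meaning that no $R_i$ contains two of its columns. Coleman and Moré [3] identified the least number $\chi$ of groups in a consistent partition as a chromatic number. Li's secant/finite difference algorithm [11] needs one evaluation per group. The hybrid algorithm lowers this cost by allowing one group to be inconsistent.

*Definition 1.2.* A *split with budget $p$* is a partition of the columns into possibly empty groups $c_1,\dots,c_p$, of which $c_2,\dots,c_p$ are consistent. A *cell* is a pair $(i,C)$ with $C=R_i\cap c_g\ne\emptyset$ for some $g$.

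Let $D_C$ be the projection onto the coordinates in $C$. After a step $s$ from $x$ to $\bar x$, the hybrid algorithm forms

$$z_0=\bar x,\qquad z_g=z_{g-1}-D_{c_g}s,\qquad y_g=F(z_{g-1})-F(z_g),\qquad g=1,\dots,p.$$

Since $z_p=x$, this takes at most $p$ new evaluations. For a cell $(i,C)$ with $C\subset c_g$, let $b$ be the part of row $i$ of $B$ in the columns $C$, and let $d=D_Cs$. The update is

$$\bar b=b+\frac{(y_g)_i-b\cdot d}{\|d\|^2}\,d\quad\text{if }d\ne0,\qquad \bar b=b\quad\text{if }d=0.\tag{1.4}$$

This is formula (2.3) of [6]. A *run* is a sequence generated by (1.2) and (1.4) from some $x^0$ and $B_0\in Z$. It is *well defined* if its matrices are nonsingular.

Dennis and Li proved local q-superlinear convergence for every split. For choosing the split, they suggested computing a consistent partition, keeping its $p-1$ largest groups, and merging the others into $c_1$. We call this the *largest-groups rule*.

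To see that the choice matters, take the pattern

$$\begin{pmatrix}
\times&\times&0&0&0&0&0\\
0&\times&\times&0&0&0&0\\
\times&0&\times&0&0&0&0\\
0&0&0&\times&0&0&0\\
\times&\times&\times&\times&\times&0&0\\
0&0&0&0&0&\times&0\\
\times&\times&\times&0&0&\times&\times
\end{pmatrix}.\tag{1.5}$$

With budget three and an optimal partition, the rule gives $c_1=\{1,2,3\}$. We shall see that every system with generic $A$ then has runs of *R-order one*. These are convergent runs with $\|x^k-x^*\|^{1/r^k}\to1$ for all $r>1$. The split with $c_2=\{1\}$ and budget two gives local multistep quadratic convergence for every system.

In this paper we identify the combinatorial obstruction responsible for this difference, for all patterns and splits. We then determine how hard it is to avoid the obstruction with a small budget.

The closest earlier result on convergence is Gay's theorem [7] that dense rank-one secant methods terminate on linear systems, from which he derived the $2n$-step quadratic convergence of Broyden's method. We use his theorem and adapt his comparison argument. Mannel [13] showed that exactly known affine equations reduce the effective dimension of Broyden's method, and a similar reduction underlies our lower bound. Liu, Li and Wen [12] constructed a function on which BFGS with exact line search has Q-order one. Our lower bound concerns R-order, and it holds for a prescribed function.

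On the combinatorial side, the coloring literature [3], [8], [16] treats the recovery of a prescribed set of entries. Here that set is itself to be chosen. We know of no published result relating this choice to the order of convergence.

Section 2 introduces obstructions. Section 3 proves the positive convergence results, and Section 4 proves the lower bound. Section 5 treats the choice of the split.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $e_i$ for the $i$th coordinate vector. We take $x^*=0$ in all proofs.

## 2. Obstructions and Their Properties

Fix a split. For a row $i$ in the block $K$, put

$$S_i=R_i\cap c_1,\qquad T_i=S_i\cap K.$$

Call row $i$ *unresolved* if $|S_i|\ge2$. The cells $(i,S_i)$ of unresolved rows are the only cells with more than one entry.

*Definition 2.1.* For distinct rows $i,l$ of one block $K$, write $i\to l$ if there are distinct $j,j'\in T_i$ with the following property: after rows $i,l$ and columns $j,j'$ are deleted, the $K\times K$ part of the pattern has a perfect matching. The empty pattern counts as having one.

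The pair $\{i,l\}$ is an *obstruction* if

$$i\to l,\qquad l\to i,\qquad T_i\ne T_l.$$

A split is *uniform* if, within each block, all unresolved rows have the same set $T_i$.

Uniform splits are unobstructed. The existence of an obstruction depends only on $c_1$, so we also speak of obstructed sets of columns. It can be tested in polynomial time by bipartite matching.

For example, suppose that a block has rows

$$R_1=\{1,2\},\qquad R_2=\{2,3\},\qquad R_3=\{3,1\}.\tag{2.1}$$

If all three columns are in $c_1$, then $\{1,2\}$ is an obstruction. Otherwise the block has at most one unresolved row.

Let $A\in Z$ be nonsingular and put $z^i=A^{-1}e_i$. Since $A^{-1}$ is a polynomial in $A$, we have $z^i_j=0$ unless there is a path from $j$ to $i$. In particular, if $i$ and $l$ are in one block, then $z^l$ vanishes on $S_i\setminus T_i$.

Block triangularity gives $(A^{-1})_{KK}=(A_{KK})^{-1}$. By Jacobi's identity, the minor of this inverse in rows $j,j'$ and columns $i,l$ is, up to sign and division by $\det A_{KK}$, the determinant of the submatrix in Definition 2.1. Hence

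$$i\to l\iff z^i,z^l\text{ are independent on }T_i\text{ for some nonsingular }A\in Z.\tag{2.2}$$

**Lemma 2.2.** *There is a nonzero polynomial on $Z$ such that every $A$ at which it does not vanish is nonsingular and has the following properties, for all splits.*

1. *If there is a path, possibly of length zero, from $j$ to $i$, then $z^i_j\ne0$.*
2. *If $i\to l$, then $z^i$ and $z^l$ are independent on $T_i$.*
3. *If $\{i,l\}$ is an obstruction and $W=[z^i,z^l]$, then the positive definite matrices $W^TD_{S_i}W$ and $W^TD_{S_l}W$ are not proportional.*

We call such matrices *generic*.

*Proof.* There are finitely many conditions, and each says that some rational function of $A$ is nonzero. It suffices to satisfy them one at a time.

For (1), take $A=I-\theta J$, where $J$ is the 0–1 matrix of the pattern and $\theta>0$ is small, and expand the inverse in a Neumann series. For (2), use (2.2).

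For (3), start from a matrix satisfying (1) and (2), and suppose that $j\in T_i\setminus T_l$. Halving column $j$ of $A$ doubles row $j$ of $W$. This changes the first matrix in (3) by a matrix of rank one and leaves the second, which has rank two, unchanged. They cannot be proportional both before and after the change. ∎

**Lemma 2.3.** *Every superset of an obstructed set of columns is obstructed. Every obstructed set has an obstructed subset with at most four elements.*

*Proof.* Let $\{i,l\}$ be an obstruction, with $j\in T_i\setminus T_l$, say. Then $j\notin R_l$, so enlarging $c_1$ preserves all three conditions.

For generic $A$, row $j$ of $W=[z^i,z^l]$ is nonzero. It is therefore independent of some row $j'\in T_i$. The columns $j,j'$, together with two columns witnessing $l\to i$, form an obstructed set. ∎

**Lemma 2.4.** *Let the split be unobstructed. Let $U$ be a set of rows in one block such that every $i\in U$ satisfies $i\to l$ for some $l\in U$. Then the sets $T_i$, $i\in U$, are equal.*

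*Proof.* We first establish two rules.

(a) If $i\to j$, $j\not\to i$ and $j\to l$, then $i\to l$.

(b) If $l\to l'$ and $T_l=T_{l'}$, then every other row $i$ of the block satisfies $l\to i$ or $l'\to i$.

Fix a generic $A$. Rule (b) holds because the nonzero restriction of $z^i$ to $T_l$ cannot be parallel to each of two independent vectors.

For (a), observe that on $T_j$ the vectors $z^i,z^j$ are parallel and $z^l$ is independent of them. Choose $v$ supported in $T_j$ with $v\cdot z^i=v\cdot z^j=0$ and $v\cdot z^l=1$. The matrix $A+e_jv^T$ belongs to $Z$ and is nonsingular. Columns $i$ and $l$ of its inverse are $z^i$ and $z^l-z^j$. If $i\not\to l$, then (2.2) makes both $z^l$ and $z^l-z^j$ multiples of $z^i$ on $T_i$. The same then holds for $z^j$, contrary to $i\to j$.

Now suppose that the sets $T_i$, $i\in U$, are not all equal. By (b) there is a pair $i\to l$ in $U$ with $T_i\ne T_l$. Choose one for which the set $\Gamma(l)=\{j:l\to j\}$ is smallest. Since there is no obstruction, $l\not\to i$. Take $l'\in U$ with $l\to l'$.

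If $T_{l'}\ne T_l$, then $l'\not\to l$, and (a) gives $\Gamma(l')\subset\Gamma(l)\setminus\{l'\}$. This contradicts minimality. If $T_{l'}=T_l$, then (a) gives $i\to l'$ and (b) gives $l'\to i$. Thus $\{i,l'\}$ is an obstruction, again a contradiction. ∎

**Lemma 2.5.** *A split of a 2-connected pattern is unobstructed if and only if it is uniform.*

*Proof.* It suffices to show that $i\to l$ whenever $i$ is unresolved and $l\ne i$. Take distinct $j,j'\in S_i$. No single vertex separates $\{j,j'\}$ from $\{i,l\}$, so Menger's theorem gives two vertex-disjoint paths from the first set to the second. Match each nonfinal vertex of these paths, as a row, to its successor, as a column. Match every vertex off the paths to itself. This is the required matching. ∎

## 3. Termination and Multistep Quadratic Convergence

Put $E_k=B_k-A$. From (1.2),

$$Ax^{k+1}=-E_ks^k+O(\|x^k\|^2).\tag{3.1}$$

Let $f^k$ be the part of $E_k$ in a cell $(i,C)$. If $D_Cs^k\ne0$, put $u_k=D_Cs^k/\|D_Cs^k\|$. Writing $y_g$ as an integral of $F'$ turns (1.4) into

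$$f^{k+1}=f^k-(f^k\cdot u_k-\gamma_k)u_k,\qquad |\gamma_k|\le L(\|x^k\|+\|x^{k+1}\|).\tag{3.2}$$

Here we used that each coordinate of $z_g$ is the corresponding coordinate of $x^k$ or of $x^{k+1}$. For linear $F$, both $\gamma_k$ and the remainder in (3.1) vanish.

We also need the usual bounded deterioration argument. Given $0<\theta\le1/2$, take $\delta$ so small that $\|E_k\|\le\delta$ and $\|x^k\|\le\delta$ make $B_k$ nonsingular and give $\|x^{k+1}\|\le\theta\|x^k\|$. By (3.2), such a step increases $\|E_k\|$ by at most $2nL\|x^k\|$. Thus, if $\|E_0\|\le\delta/2$ and $x^0$ is small enough, then

$$\|E_k\|\le\delta,\qquad \|x^{k+1}\|\le\theta\|x^k\|\qquad\text{for all }k.\tag{3.3}$$

Finally, we use Gay's theorem [7] in the following form. *Apply (1.2) to a nonsingular linear system of order $m$, with updates*

$$B_{k+1}=B_k+F(x^{k+1})v_k^T,\qquad v_k\cdot s^k=1.$$

*If the matrices $B_k$ are nonsingular, the solution is reached in at most $2m$ steps.*

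**Theorem 3.1.** *If the split is unobstructed and $F$ is linear, every well-defined run reaches $x^*$ in finitely many steps.*

*Proof.* Suppose not. Choose a block $K$ such that $x^k_K\ne0$ infinitely often, while the variables of all other blocks reachable from $K$ are eventually zero. For large $k$, the iteration on $K$ is then (1.2) for the matrix $A_{KK}$. Put $r^k=A_{KK}x^k_K$.

For $j\notin c_1$, column $j$ of $E_k$ vanishes after the first step with $s^k_j\ne0$. Thus $(E_k)_{ij}s^k_j=0$ for large $k$, whether or not such a step occurs. For large $k$ and $i\in K$ we therefore have

$$r^{k+1}_i=-f_i^k\cdot d_i^k,\qquad d_i^k=D_{T_i}s^k,$$

where $f_i^k$ is the part of row $i$ of $E_k$ in $c_1$. Row $i$ of $B_k$ changes by $r_i^{k+1}d_i^k/\|d_i^k\|^2$, or not at all if $d_i^k=0$.

Let $U$ be the nonempty set of rows $i\in K$ with $r^k_i\ne0$ infinitely often. Eventually $s^k_K$ lies in the span of the vectors $z^l_K$, $l\in U$.

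Suppose that some $i\in U$ has no $l\in U$ with $i\to l$. Then the $T_i\times U$ submatrix of the inverse has rank at most one for generic matrices, and hence for $A$. The vectors $d_i^k$ are eventually multiples of one fixed vector. After the first nonzero one, (3.2) gives $f_i^k\cdot d_i^k=0$ forever. This contradicts $i\in U$.

By Lemma 2.4, the sets $T_i$, $i\in U$, equal one set $T$. For large $k$ we have $D_Ts^k\ne0$, since otherwise $x_K$ would become zero and remain so. The update on $K$ now has Gay's form, with $v_k=D_Ts^k/\|D_Ts^k\|^2$. Hence $x_K^k$ is eventually zero, a contradiction. ∎

**Theorem 3.2.** *Let the split be uniform and let $F$ satisfy (1.3). Suppose that each block has at most $\beta$ elements and each directed path meets at most $\ell$ blocks. Put $N=\ell(2\beta^2+3\beta)$. There is a constant $C$ such that every run starting sufficiently close to $(x^*,A)$ is well defined, converges, and satisfies*

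$$\|x^{k+N}-x^*\|\le C\|x^k-x^*\|^2,\qquad k\ge0.$$

*In particular, its R-order is at least $2^{1/N}$.*

*Proof.* By (3.3) we may assume that the errors are at least halved at each step and that $\|A^{-1}\|\|E_k\|\le1/3$. Fix an iterate, and let $\xi$ be its norm. All later iterates and steps are $O(\xi)$.

Let $K$ be a block. Suppose that the variables outside $K$ which occur in its rows are $O(\xi^2)$ from some step $k_0$ on, where $k_0$ is no earlier than the fixed iterate. We show that $x^k_K=O(\xi^2)$ for $k\ge k_0+2\beta^2+3\beta$. Applying this at most $\ell$ times along paths of blocks proves the theorem.

From now on, restrict vectors and matrices to $K$. By (3.1),

$$\|x^{k+1}\|\le\tfrac12\|x^k\|+O(\xi^2),$$

so it suffices to reach $O(\xi^2)$ once.

Call a step *exceptional* if it changes some variable of $K$ for the first time since $k_0$. There are at most $\beta$ exceptional steps. Among the first $2\beta^2+3\beta$ steps there is therefore a window of $2\beta$ consecutive steps, none of them exceptional. In this window, a cell with one entry either has error $O(\xi)$, by (3.2), or multiplies a zero component of the step.

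Let $T$ be the common set $T_i$ of the unresolved rows of $K$, with $T=\emptyset$ if there are none. Let $M_k$ be the part of $E_k$ in those rows and the columns $T$, and put $d^k=D_Ts^k$. In the window,

$$(A+M_k)s^k=-Ax^k+O(\xi^2).\tag{3.4}$$

The step in the cell of an unresolved row differs from $d^k$ by $O(\xi^2)$. Also $\gamma_k=O(\xi)=O(\xi^2/\|d^k\|)$. If $d^k\ne0$, then (3.2) gives

$$M_{k+1}=M_k\bigl(I-\Pi(d^k)\bigr)+O(\xi^2/\|d^k\|),\tag{3.5}$$

where $\Pi(d)$ is the orthogonal projection onto the span of $d$.

Define $\hat x^k,\hat s^k,\hat d^k,\hat M_k$ by (3.4) and (3.5) without the remainders, starting from the true values at the beginning of the window. The norm of $\hat M_k$ does not increase, so $A+\hat M_k$ has a bounded inverse. Since $A\hat x^{k+1}=-\hat M_k\hat d^k$, we have

$$\|\hat d^{k+1}\|=O(\|\hat x^{k+1}\|)=O(\|\hat d^k\|).\tag{3.6}$$

If some $\hat d^k$ vanishes, the next iterate is zero. Otherwise Gay's theorem applies. In either case $\hat x=0$ at the end of the window.

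It remains to prove, by induction through the window, that

$$\|x^k-\hat x^k\|=O(\xi^2),\qquad \|M_k-\hat M_k\|\,\|\hat d^k\|=O(\xi^2).$$

These estimates and (3.4) give $s^k-\hat s^k=O(\xi^2)$, which advances the first estimate. We also obtain

$$\|M_{k+1}-\hat M_{k+1}\|\,\|\hat d^k\|=O(\xi^2).$$

Indeed, if $\|\hat d^k\|\le2\|d^k-\hat d^k\|$, this follows from the boundedness of the matrices. Otherwise $\|d^k\|\ge\|\hat d^k\|/2$ and $\|\Pi(d^k)-\Pi(\hat d^k)\|=O(\xi^2/\|\hat d^k\|)$, and it follows from (3.5). Now (3.6) advances the second estimate. ∎

## 4. A Lower Bound for Obstructed Splits

In this section $F$ satisfies (1.3), $A$ is generic, and the split has an obstruction, which we number $\{1,2\}$. Call the cells $(1,S_1)$ and $(2,S_2)$ *active* and all other cells *passive*.

We first show that the active cells sustain slow convergence whenever the passive errors decay fast enough. We then choose $B_0$ so that they do. The second step uses the Lyapunov–Perron device of solving part of a recursion backward from infinity.

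Write $D_i=D_{S_i}$ for $i=1,2$, and put

$$W=A^{-1}[e_1,e_2],\qquad H=[e_1,e_2]^TA,\qquad w(t)=W(1,t)^T,\qquad w'=W(0,1)^T.$$

Then $HW=I$. Define

$$\phi_i(t)=\frac{D_iw(t)\cdot w'}{\|D_iw(t)\|^2}=\frac{d}{dt}\log\|D_iw(t)\|,\qquad \kappa(t)=t\bigl(\phi_1(t)-\phi_2(t)\bigr).$$

By Lemma 2.2, $\kappa$ is a nonzero rational function without real poles, and $\kappa(0)=0$. Let $V$ be the set of vertices from which there is a path to vertex 1. Then $w_j(0)\ne0$ for $j\in V$. We can thus fix $\tau$ with

$$|\tau|\le\tfrac12,\qquad 0<|\kappa(\tau)|\le\tfrac1{16},\qquad w_j(\tau)\ne0\quad(j\in V).\tag{4.1}$$

Put $\lambda=|\kappa(\tau)|^{1/2}$ and $q=\lambda/2$.

We choose positive numbers $\nu,\varepsilon,\rho,\sigma$ in this order, each sufficiently small. Constants in $O(\cdot)$ may depend on $F,\tau,\nu,\varepsilon$. They do not depend on $k,\rho,\sigma$, or on the sequence $P$ introduced below.

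Let $t_{-1}=\tau-\varepsilon$. Since $D_iW$ has rank two, there are vectors $m_i^0$ supported in $S_i$ such that, for all $t$,

$$m_1^0\cdot w(t)=\nu(t-t_{-1}),\qquad m_2^0\cdot w(t)=\nu(\tau+\lambda\varepsilon)(t-t_{-1}).$$

Take the solutions of least norm. They tend to zero with $\nu$, uniformly for $\varepsilon\le1$. Let $M_k$ denote the matrix with first two rows $m_1^k,m_2^k$ and all other rows zero. Set

$$x^0=-\sigma A^{-1}(A+M_0)w(\tau).$$

This nonzero point lies in the range of $W$. We require $\|x^0\|\le\rho$.

Let $\mathcal P$ be the set of sequences $P=(P_k)_{k\ge0}$ of matrices supported in the passive cells with $\|P_k\|\le\rho q^{4k}$. The *run driven by $P$* takes the steps (1.2) with $B_k=A+M_k+P_k$ and updates the active cells by (1.4). The argument for (3.3), with $\theta=q^4$, gives

$$\|x^{k+1}\|\le q^4\|x^k\|,\qquad \tfrac12\|x^k\|\le\|s^k\|\le2\|x^k\|.\tag{4.2}$$

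By (3.1),

$$x^{k+1}=-W(m_1^k\cdot s^k,\ m_2^k\cdot s^k)^T+O(\rho q^{4k}\|x^k\|).\tag{4.3}$$

We describe the driven run by the scalars defined in

$$Hs^k=\sigma_k(1,t_k)^T,\qquad (m_1^k\cdot w',\,m_2^k\cdot w')=\nu_k(1,a_k),$$

$$\varepsilon_k=t_k-t_{k-1},\qquad b_k=a_k-t_k.$$

Put $\eta=\nu\varepsilon/(32\|H\|\|W\|)$.

**Lemma 4.1.** *For every $P\in\mathcal P$ and $k\ge0$, these scalars are well defined, $\sigma_k\ne0$, and*

$$|\varepsilon_k|\ \text{ and }\ |b_k|/\lambda\ \text{ lie in }\ \bigl[\tfrac12\varepsilon q^k,\ 2\varepsilon\,2^{-k}\bigr],\tag{4.4}$$

$$|\nu_k-\nu|\le\tfrac12\nu(1-2^{-k}),\tag{4.5}$$

$$\|x^k\|\ge\eta q^k\|x^{k-1}\|\qquad(k\ge1).\tag{4.6}$$

*Moreover, $|t_k-\tau|\le5\varepsilon$ and*

$$s^k=\sigma_k\bigl(w(t_k)+O(\rho q^{3k})\bigr).\tag{4.7}$$

*Proof.* We have $s^0=\sigma(w(\tau)+O(\rho))$. Hence $\varepsilon_0=\varepsilon+O(\rho)$, $b_0=\lambda\varepsilon+O(\rho)$ and $\nu_0=\nu$, which starts the induction.

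Assume that $\sigma_j\ne0$ and that (4.4)–(4.6) hold for all indices $j\le k$. Every constant below is derived from these explicit bounds, so the constants do not accumulate with $k$. Summing (4.4) gives $|t_j-\tau|\le5\varepsilon$ and $|a_j-\tau|\le6\varepsilon$ for $j\le k$.

*The direction of the step.* By (4.3), $(I-WH)x^{j+1}=O(\rho q^{4j}\|x^j\|)$. Also $(I-WH)x^0=0$. Thus, for $j=0$ and for every $j$ at which (4.6) is known,

$$(I-WH)s^j=O(\rho q^{3j}\|s^j\|).\tag{4.8}$$

This proves (4.7) for $j\le k$, and in particular $D_is^j\ne0$. By (3.2), $m_i^{j+1}\cdot s^j=O(\rho q^{4j}\|s^j\|)$, and hence

$$m_i^{j+1}\cdot w(t_j)=O(\rho q^{3j}),\qquad j\le k.\tag{4.9}$$

For $j=-1$ the left side is zero. Since $w(t_k)=w(t_{k-1})+\varepsilon_kw'$, it follows that

$$m_i^k\cdot s^k=\sigma_k\bigl(\varepsilon_k\,m_i^k\cdot w'+O(\rho q^{3k})\bigr).\tag{4.10}$$

*The new iterate.* Insert (4.10) in (4.3), and use the lower bounds on $|\varepsilon_k|$ and $\nu_k$. This gives

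$$Hx^{k+1}=-\sigma_k\nu_k\varepsilon_k\bigl((1,a_k)^T+O(\rho q^{2k})\bigr).\tag{4.11}$$

For small $\rho$ we get $\|Hx^{k+1}\|\ge|\sigma_k|\nu\varepsilon q^k/8$. By (4.2) and (4.7), $\|x^k\|\le4\|W\||\sigma_k|$. Thus (4.6), and with it (4.8), holds at $k+1$.

*The new matrix.* By (3.2), (4.7) and (4.10),

$$m_i^{k+1}\cdot w'=(m_i^k\cdot w')\bigl(1-\varepsilon_k\phi_i(t_k)\bigr)+O(\rho q^{3k}).$$

For small $\varepsilon$ and $\rho$ this gives $|\nu_{k+1}-\nu_k|\le\nu2^{-k}/4$, which advances (4.5). Dividing the relation for $i=2$ by that for $i=1$ gives

$$h_k:=a_{k+1}-a_k=\frac{a_k\bigl(\phi_1(t_k)-\phi_2(t_k)\bigr)}{1-\varepsilon_k\phi_1(t_k)}\,\varepsilon_k+O(\rho q^{3k}).\tag{4.12}$$

*The new step.* Let $\Delta=Hs^{k+1}$. By (4.2) and (4.8), $\|\Delta\|$ is comparable to $\|x^{k+1}\|$, which is nonzero. Using (4.8) and (4.9) in (4.3) at $k+1$, we find

$$Hx^{k+1}+\Delta=-\nu_{k+1}(\Delta_2-t_k\Delta_1)(1,a_{k+1})^T+O(\rho q^{3k}\|\Delta\|).$$

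Multiply by the row vector $(-a_k,1)$ and use (4.11). The result is

$$(\Delta_2-t_k\Delta_1)(1+\nu_{k+1}h_k)=b_k\Delta_1+O(\rho q^{2k}\|\Delta\|).$$

Since $h_k$ is small, this forces $\|\Delta\|=O(|\Delta_1|)$. Thus $\sigma_{k+1}=\Delta_1\ne0$. Divide by $\Delta_1$, and use $b_{k+1}=h_k+b_k-\varepsilon_{k+1}$, to obtain

$$\varepsilon_{k+1}=\frac{b_k}{1+\nu_{k+1}h_k}+O(\rho q^{2k}),\qquad b_{k+1}=h_k(1+\nu_{k+1}\varepsilon_{k+1})+O(\rho q^{2k}).$$

The coefficient of $\varepsilon_k$ in (4.12) tends to $\kappa(\tau)=\pm\lambda^2$ as $\varepsilon\to0$, uniformly in $k$. Consequently, for small $\varepsilon$ and then small $\rho$,

$$\varepsilon_{k+1}=\alpha_k\,\frac{b_k}{\lambda}+O(\rho q^{2k}),\qquad \frac{b_{k+1}}\lambda=\alpha_k'\,\varepsilon_k+O(\rho q^{2k}),$$

where $|\alpha_k|$ and $|\alpha_k'|$ lie in $[3\lambda/4,\,3\lambda/2]\subset[3q/2,\,3/8]$. Choose $\rho$ so that both remainders are at most $\varepsilon q^{k+1}/4$ in absolute value. Then (4.4) holds at $k+1$. ∎

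**Theorem 4.2.** *Let the split be obstructed, and let $F$ be any map satisfying (1.3) for which $F'(x^*)$ is generic. Every neighborhood of $(x^*,F'(x^*))$ in $\mathbb R^n\times Z$ contains a pair $(x^0,B_0)$ whose run is well defined, converges to $x^*$, and satisfies*

$$\|x^k-x^*\|\ge e^{-Ck^2},\qquad k\ge1,$$

*for some constant $C$. This run has R-order one.*

*Proof.* By (4.2) and (4.6), every driven run converges and satisfies such a bound. Its initial data can be made arbitrarily close to $(0,A)$. It remains to find a driven run whose passive cells also obey (1.4).

Given $P\in\mathcal P$, we construct a sequence $P'$ of passive errors which obeys the update rule along the run driven by $P$.

Rows outside $V$ involve only variables outside $V$. These variables vanish at $x^0$, and therefore at every iterate. A passive cell whose columns all lie outside $V$ is thus never updated. We give it zero error in $P'$.

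For any other passive cell, (4.1) and (4.7) show that the vectors $u_k$ of (3.2) are defined. For small $\varepsilon$ and $\rho$ they satisfy $|u_k\cdot u_{k-1}|\ge1/2$. Consider the backward recursion

$$f^k=f^{k+1}+\frac{\gamma_{k-1}-f^{k+1}\cdot u_{k-1}}{u_k\cdot u_{k-1}}\,u_k,\qquad k\ge1.\tag{4.13}$$

It has the form $f^k=Q_kf^{k+1}+g_k$, where $Q_k$ enlarges norms by a factor of at most three and $\|g_k\|\le4L\|x^0\|q^{4k-4}$. Since $3q^4<1/2$, it has the solution

$$f^k=\sum_{j\ge k}Q_k\cdots Q_{j-1}g_j,\qquad \|f^k\|\le8L\|x^0\|q^{4k-4}.$$

Put $f^0=f^1$. For every $k\ge0$ we now have $f^{k+1}\cdot u_k=\gamma_k$, and $f^{k+1}-f^k$ is a multiple of $u_k$. These two facts are equivalent to the update in (3.2). We use $f^k$ as the part of $P'_k$ in this cell.

There are at most $n^2$ cells, so $P'\in\mathcal P$ once $\sigma$ is so small that $8nLq^{-4}\|x^0\|\le\rho$. The set $\mathcal P$ is convex and compact in the supremum norm. Each $u_k$ and $\gamma_k$ depends continuously on $P_0,\dots,P_k$, and the series converge uniformly in $P$. Hence $P\mapsto P'$ is continuous.

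Schauder's theorem gives a fixed point. The run driven by it is a run of the hybrid algorithm. ∎

Theorem 3.1 shows that the obstruction is necessary for the conclusion of Theorem 4.2. For 2-connected patterns, Lemma 2.5 and Theorems 3.2 and 4.2 give a complete alternative: R-order greater than one is guaranteed locally if and only if all unresolved rows have the same set $S_i$.

We do not determine the order on nonlinear systems for splits that are unobstructed but not uniform. Nor do we claim that the initial data in Theorem 4.2 form a set of positive measure. The lower bound also depends on keeping $B_k$ sparse, since filling in the columns of $c_1$ makes any split uniform.

## 5. The Choice of the Split

Let $p^*$ be the least budget of an unobstructed split. A consistent partition is a uniform split, so $p^*\le\chi$. With any budget below $p^*$, Theorem 4.2 applies however the columns are chosen.

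We first show that on some standard patterns no evaluation can be saved.

**Theorem 5.1.** *If a 2-connected pattern has two disjoint sets $R_i$, each with at least $r$ elements, then $p^*\ge r$. In particular:*

1. *For the band pattern $|i-j|\le w$, with $w\ge2$ and $n\ge4w+2$, we have $p^*=\chi=2w+1$.*
2. *For the five-point stencil on an $m\times m$ grid, with $m\ge5$, we have $p^*=\chi=5$.*

*Proof.* In an unobstructed split, Lemma 2.5 shows that the two rows cannot both be unresolved. The entries of one of them therefore lie in distinct groups.

Both examples are 2-connected and have two disjoint rows of full length. Grouping the columns by $j\bmod(2w+1)$ in the first, and the grid points $(a,b)$ by $a+2b\bmod5$ in the second, gives consistent partitions of the stated sizes. ∎

The next two proofs use the *ring closure* of a pattern. Arrange its indices in a cycle, and insert two new indices, a *left* and a *right* one, in each gap. Then include in every row its own index and its two neighbors on the cycle. The resulting pattern is 2-connected. Each old row gains one left and one right column, which belong to no other old row. Each new row contains one old, one left and one right column.

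**Theorem 5.2.** (a) *For every odd $n\ge5$ there is a pattern with a uniform split of budget two, for which Theorem 3.2 holds with $N=54$. On this pattern the largest-groups rule, applied to any optimal consistent partition, gives an obstructed split for every budget less than $(n+1)/2$.*

(b) *For every $t\ge9$ there is a 2-connected pattern with $\chi=t$ and $p^*\le7$ in which the union of any two groups of any optimal consistent partition is obstructed.*

Thus in case (b), no rule that merges whole groups of an optimal partition can save an evaluation without creating an obstruction.

*Proof.* (a) Write $n=2t+3$. Give the indices $1,2,3$ the rows (2.1), and divide the others into two sets of $t$ elements. In each of these sets, choose one row to contain the whole set together with $1,2,3$, and let the remaining rows be diagonal. For $t=2$ this is (1.5).

Here $\chi=t+3$, and every optimal partition consists of $\{1\},\{2\},\{3\}$ and $t$ pairs. With budget at most $t+1$, the rule leaves $1,2,3$ in $c_1$, which is then obstructed. The split with $c_2=\{1\}$ and all other columns in $c_1$ is uniform, and we may take $\beta=3$ and $\ell=2$.

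(b) Begin with the diagonal pattern on the indices

$$k_1,\dots,k_{t-2},\qquad v_1,\dots,v_t,\qquad w_{ab}\quad(1\le a,b\le t,\ a\ne b).$$

Form its ring closure, with $k_1$ placed between $k_2$ and $k_3$. Name the two new neighbors of $k_1$ as $k_{t-1}$ and $k_t$. Enlarge row $k_1$ to $\{k_1,\dots,k_t\}$, and add the columns $v_a,k_b$ to row $w_{ab}$.

Row $k_1$ shows that $\chi\ge t$. For the reverse inequality, put $k_a$ and $v_a$, which share no row, in group $a$. Each remaining column lies in three rows, of lengths at most five, three and three. It conflicts with at most eight columns, so it can be placed in one of the $t$ groups. Hence $\chi=t$.

In any optimal partition the columns $k_a$ lie in distinct groups, and $v_a$ must join $k_a$. If $c_1$ contains the groups of $k_a$ and $k_b$, then rows $w_{ab}$ and $w_{ba}$ are unresolved and have different sets $S_i$. By Lemma 2.5 the split is obstructed.

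Finally, take $c_1=\{k_1,\dots,k_{t-2}\}$. As the six other groups take the columns $v_a$, the columns $w_{ab}$, the singletons $\{k_{t-1}\}$ and $\{k_t\}$, the remaining left columns, and the remaining right columns. These six groups are consistent, and only row $k_1$ is unresolved. ∎

We next turn to arbitrary polynomial-time rules. We use Zuckerman's theorem [18]: *for every $\epsilon>0$, it is NP-hard to approximate the chromatic number of a graph with $m$ vertices within a factor $m^{1-\epsilon}$.* The first reduction below passes through selective graph coloring (see [5]) and uses the graph of contradictory literals familiar from Karp [10].

**Theorem 5.3.** (a) *For each fixed $p\ge2$, deciding whether $p^*\le p$ is NP-complete, even for patterns with at most three entries per row.*

(b) *Let $0<\epsilon<1/2$. Unless P = NP, no polynomial-time algorithm always finds an unobstructed split with budget at most $n^{1/2-\epsilon}p^*$, even for 2-connected patterns with at most five entries per row.*

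*Proof.* (a) The problem is in NP because obstructions can be tested in polynomial time.

Given a formula with three literals per clause, create a triple of vertices for each clause, one for each literal. Join vertices in different triples when their literals are complementary. Add $p-2$ further triples, and join each of their vertices to every vertex outside its own triple. The formula is satisfiable if and only if one can select a vertex from each triple so that the selected graph is $(p-1)$-colorable.

Give each triple the rows (2.1). For each edge $uv$, add an index $w$ with $R_w=\{u,v,w\}$. The blocks are the triples and the single indices $w$.

An unobstructed split leaves a column of each triple outside $c_1$, and the groups $c_2,\dots,c_p$ color these columns properly. Conversely, given a properly colored selection, use its color classes as $c_2,\dots,c_p$ and put all other columns in $c_1$. Each block then has at most one unresolved row, so the split is uniform.

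(b) Let $G$ have $m$ vertices. Take two disjoint copies of $G$. Give each vertex a diagonal row, and give each edge $uv$ an index $w$ with row $\{u,v,w\}$. The ring closure of this pattern has $n\le6m^2$ indices.

Color the vertices optimally, and use one further group each for the edge, left and right columns. This is a consistent partition, so $p^*\le\chi(G)+3\le4\chi(G)$.

In any unobstructed split, all unresolved rows have a column in common, by Lemma 2.5. Edge rows from different copies are disjoint. Hence in one copy no edge row is unresolved, and the groups of the split color that copy properly. An algorithm as in (b) would therefore color $G$ with at most $4(6m^2)^{1/2-\epsilon}\chi(G)$ colors. For large $m$ this is less than $m^{1-\epsilon}\chi(G)$. ∎

In part (a), satisfiable formulas yield 54-step quadratic convergence, while for unsatisfiable formulas Theorem 4.2 applies to every split with budget $p$. The problem is already hard at budget two, although deciding whether $\chi\le2$ is easy.

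The exponent in part (b) cannot be increased. The following rule combines Lemma 2.3 with Hochbaum's rounding of covering programs [9]. The same exponent is known for distance-two coloring [1], [15].

**Algorithm 5.4.** Given a pattern, do the following.

1. List all obstructed sets $Q$ of at most four columns.
2. Minimize $r$ subject to $\zeta\ge0$, to $\sum_{j\in Q}\zeta_j\ge1$ for every listed $Q$, and to $\sum_{j\in R_i}\zeta_j\le r$ for every $i$.
3. Put $c_1=\{j:\zeta_j<1/4\}$.
4. Take the other columns in any order, and put each in the first of $c_2,c_3,\dots$ that remains consistent.

**Theorem 5.5.** *Let $\omega$ be the largest number of entries in a column of the pattern. Algorithm 5.4 runs in polynomial time and returns an unobstructed split with budget at most*

$$1+4(p^*-1)\min\{\sqrt n,\ \omega\}.$$

*If the pattern is 2-connected, this split is uniform.*

*Proof.* The linear program has $O(n^4)$ constraints, which can be listed in polynomial time. Every listed set contains a column with $\zeta_j\ge1/4$, so $c_1$ is unobstructed by Lemma 2.3.

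The same lemma shows that the indicator vector of $c_2\cup\dots\cup c_{p^*}$ in an optimal split is feasible with $r=p^*-1$. Hence, in the computed split, each row has at most $h=4(p^*-1)$ columns outside $c_1$. If $h=0$, we are done.

Otherwise suppose that Step 4 creates $g$ groups. Any two of them meet in some row, so $g(g-1)\le nh(h-1)$, and therefore $g\le h\sqrt n$. Also, each column treated in Step 4 conflicts with at most $\omega(h-1)$ others treated there, so $g\le\omega h$. The last assertion follows from Lemma 2.5. ∎

## References

1. G. Agnarsson, R. Greenlaw & M. M. Halldórsson, "On powers of chordal graphs and their colorings," *Congr. Numer.*, v. 144, 2000, pp. 41–65.
2. C. G. Broyden, "The convergence of an algorithm for solving sparse nonlinear systems," *Math. Comp.*, v. 25, 1971, pp. 285–294.
3. T. F. Coleman & J. J. Moré, "Estimation of sparse Jacobian matrices and graph coloring problems," *SIAM J. Numer. Anal.*, v. 20, 1983, pp. 187–209.
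4. A. R. Curtis, M. J. D. Powell & J. K. Reid, "On the estimation of sparse Jacobian matrices," *J. Inst. Math. Appl.*, v. 13, 1974, pp. 117–119.
5. M. Demange, J. Monnot, P. Pop & B. Ries, "On the complexity of the selective graph coloring problem in some special classes of graphs," *Theoret. Comput. Sci.*, v. 540–541, 2014, pp. 89–102.
6. J. E. Dennis, Jr. & G. Li, "A hybrid algorithm for solving sparse nonlinear systems of equations," *Math. Comp.*, v. 50, 1988, pp. 155–166.
7. D. M. Gay, "Some convergence properties of Broyden's method," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 623–630.
8. A. H. Gebremedhin, F. Manne & A. Pothen, "What color is your Jacobian? Graph coloring for computing derivatives," *SIAM Rev.*, v. 47, 2005, pp. 629–705.
9. D. S. Hochbaum, "Approximation algorithms for the set covering and vertex cover problems," *SIAM J. Comput.*, v. 11, 1982, pp. 555–556.
10. R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, New York, 1972, pp. 85–103.
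11. G. Li, "The secant/finite difference algorithm for solving sparse nonlinear systems of equations," *SIAM J. Numer. Anal.*, v. 25, 1988, pp. 1181–1196.
12. B. Liu, C. Li & Z. Wen, "The minimum Q-order of BFGS with exact line search is one," arXiv:2609.00596, 2026.
13. F. Mannel, "On the order of convergence of Broyden's method," *Calcolo*, v. 58, 2021.
14. E. Marwil, "Convergence results for Schubert's method for solving sparse nonlinear equations," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 588–604.
15. S. T. McCormick, "Optimal approximation of sparse Hessians and its equivalence to a graph coloring problem," *Math. Programming*, v. 26, 1983, pp. 153–171.
16. A. Montoison, G. Dalle & A. Gebremedhin, "Revisiting sparse matrix coloring and bicoloring," arXiv:2505.07308, 2025.
17. L. K. Schubert, "Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian," *Math. Comp.*, v. 24, 1970, pp. 27–30.
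18. D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory Comput.*, v. 3, 2007, pp. 103–128.
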